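\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{Tr}

\title{A Short Proof of Stability for Camera Location Estimation\\ Using Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $n$ points in $\R^d$ from noisy observations of the lines through some of their pairs. For $d=3$, this is the camera location step of structure from motion. \"Ozye\c{s}il, Singer and Basri proposed a semidefinite relaxation for the problem, and showed that on a parallel rigid formation its error is at most an explicit multiple of the noise level.

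We give a short, self-contained proof of their theorem, with the same hypotheses and constants. We perturb the rigidity matrix instead of the Laplacian, so that the estimate reduces to one triangle inequality. The proof passes through a sharper bound, which also holds for the rounded locations and removes a factor $\pi d(n-1)/2$ from the known guarantee for them.
\end{abstract}

\section{Introduction}
Many problems in computer vision and sensor networks ask for the positions of $n$ objects when only relations between pairs of them can be observed. Here the objects are points $\bt_1,\ldots,\bt_n\in\R^d$, and for each edge $(i,j)$ of a graph one observes a noisy version of the line spanned by $\bt_i-\bt_j$. Exact lines determine the points, up to translation and signed scale, when the formation is \emph{parallel rigid}. For an estimator working with inexact lines, the basic question is whether its error stays proportional to the noise.

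\medskip
\noindent\textbf{Stability of Camera Location Estimation:} Least squares estimates of camera locations tend to gather in a few clusters (see the survey \cite{Survey}). To prevent this, \"Ozye\c{s}il, Singer and Basri \cite{OSB} required neighboring locations to be at least a unit distance apart, and passed to a semidefinite relaxation (SDR). Their main theorem \cite[Theorem~2.3]{OSB} bounds the error of every solution of the SDR, whatever its rank, linearly in the noise level. Its proof splits the solution into three parts according to the null space of the noiseless Laplacian, and controls the mixed part by a Schur complement. It then makes separate first and second order estimates of the noise, and solves a quadratic inequality for the error. We know of no other proof. Later convex methods, such as least unsquared deviations \cite{LUD,LSZ} and ShapeFit \cite{ShapeFit}, use signed directions and admit exact recovery guarantees for random instances with outliers. A sensitivity analysis for localization with anchors is given in \cite{ZZ}. These results concern different estimators.

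\medskip
\noindent\textbf{Main Contributions and Broader Context:} This paper makes two contributions:
\begin{itemize}
\item[(i)] We prove the stability theorem of \cite{OSB} in full, together with a sharper bound (cf.\ Theorem~\ref{thm:main}). The proof needs no splitting of the solution, no Schur complement and no quadratic inequality for the error, and the noise is estimated only once.
\item[(ii)] We show that the same bound holds after rounding (cf.\ Corollary~\ref{cor:round}). One matrix inequality replaces the Davis--Kahan theorem used in \cite[Corollary~2.4]{OSB}, and the factor $\pi d(n-1)/2$ lost there disappears.
\end{itemize}

Several ingredients come from earlier work. From \cite{OSB} we keep the normalization of the solution by its trace, the lower bound on that trace obtained by adding the constraints, and the comparison with a rescaled ground truth. The resulting inequality (\ref{eq:curv}) between error and residual also appears there. It is the rank-one case of the curvature lemma of Vu, Cho, Lei and Rohe \cite{Fantope}, and we verify it in the usual way, by expanding a square. Comparing noisy and noiseless residuals by a triangle inequality is a familiar device in least squares problems. The closest instance we know is the analysis of angular synchronization by Filbir, Krahmer and Melnyk \cite[Theorem~3.1]{FKM}, which builds on work of Preskitt and applies to the semidefinite program of that problem when it is tight (see also \cite{DJ} for spectral gap bounds on lifted problems). Our observation is that this device, applied to a square root of the SDR solution, proves the theorem of \cite{OSB} for every rank.

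\medskip
\noindent\textbf{Organization of the Paper:} We recall parallel rigidity in \S\ref{sec:rigid} and the SDR in \S\ref{sec:sdr}. The results are stated and proved in \S\ref{sec:stab}, and \S\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation:} As in \cite{OSB}, $d\geq2$, and $G_t=(V_t,E_t)$ is a simple graph with $n\geq2$ vertices and $m$ edges. Sums over $E_t$ count each edge once. The graph Laplacian (degree matrix minus adjacency matrix) is $L_G$. A vector $\bx\in\R^{dn}$ has blocks $\bx_1,\ldots,\bx_n\in\R^d$, and is \emph{centered} if $\sum_i\bx_i=\mathbf{0}$. We write $\lambda_k(A)$ for the $k$'th smallest eigenvalue of a symmetric matrix $A$, $\|\cdot\|_2$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\section{Location Estimation}
Let $\bt^0_1,\ldots,\bt^0_n\in\R^d$ be the true, distinct locations. Translating and scaling them does not change the lines, so we take the stacked vector $\bt^0$ to be centered, with $\|\bt^0\|_2=1$, and put $T_0=\bt^0(\bt^0)^T$. Each edge $(i,j)$ carries the true unit vector $\gamma^0_{ij}=(\bt^0_i-\bt^0_j)/\|\bt^0_i-\bt^0_j\|_2$ and a unit vector $\gamma_{ij}$ spanning the measured line. The projections orthogonal to them are
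\[
Q^0_{ij}=I_d-\gamma^0_{ij}(\gamma^0_{ij})^T,\qquad Q_{ij}=I_d-\gamma_{ij}\gamma_{ij}^T .
\]

\subsection{Parallel Rigidity}\label{sec:rigid}
Orient the edges arbitrarily, and define the noiseless and noisy \emph{rigidity matrices} $R^0,R\in\R^{dm\times dn}$ by
\[
(R^0\bx)_{ij}=Q^0_{ij}(\bx_i-\bx_j),\qquad (R\bx)_{ij}=Q_{ij}(\bx_i-\bx_j),\qquad (i,j)\in E_t .
\]
The block Laplacians of \cite{OSB} are $L^0=(R^0)^TR^0$ and $L=R^TR$.

The noiseless formation is \emph{parallel rigid} if every configuration with the same lines as $\bt^0$ has the form $\bx_i=c\,\bt^0_i+\mathbf{v}$, with $c\in\R$ and $\mathbf{v}\in\R^d$. Vectors of this form then make up the whole null space of $R^0$, because $R^0\bx=\mathbf{0}$ implies that $\bt^0+s\bx$ has the same lines as $\bt^0$ for small $s$. This null space has dimension $d+1$, so
\[
\lambda:=\lambda_{d+2}(L^0)
\]
is the smallest positive eigenvalue of $L^0$. A centered vector $\bx$ is orthogonal to the translations, so its projection onto the null space is $(\bx^T\bt^0)\bt^0$. Hence
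\begin{equation}\label{eq:gap}
\|R^0\bx\|_2^2\ \geq\ \lambda\left(\|\bx\|_2^2-(\bx^T\bt^0)^2\right)\qquad\text{for all centered }\bx .
\end{equation}

\subsection{Location Estimation by SDR}\label{sec:sdr}
Let $C^{ij}$ and $H$ be the symmetric matrices with $\bx^TC^{ij}\bx=\|\bx_i-\bx_j\|_2^2$ and $\bx^TH\bx=\|\sum_i\bx_i\|_2^2$. The SDR of \cite{OSB} is
\begin{equation}\label{eq:sdr}
\begin{aligned}
\underset{T\in\R^{dn\times dn}}{\text{minimize}}\quad&\tr(LT)\\
\text{subject to}\quad&\tr(C^{ij}T)\geq1\ \ \text{for all }(i,j)\in E_t,\qquad \tr(HT)=0,\qquad T\succeq0 .
\end{aligned}
\end{equation}
The locations are read off from a leading eigenvector of a solution. By the definition of the graph Laplacian,
\begin{equation}\label{eq:sum}
\sum_{(i,j)\in E_t}C^{ij}=L_G\otimes I_d\preceq\Lambda I_{dn},\qquad\text{where }\Lambda:=\lambda_n(L_G).
\end{equation}

\subsection{Stability of SDR}\label{sec:stab}
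\noindent\textbf{Noise Model and Error Function:} Following \cite{OSB}, we assume only that $\|\gamma_{ij}-\gamma^0_{ij}\|_2\leq\epsilon$ on every edge, and we set
\[
\delta(T^*,T_0)=\min_{c\geq0}\|cT^*-T_0\|_F,\qquad
\kappa=\Big(\min_{(i,j)\in E_t}\|\bt^0_i-\bt^0_j\|_2^2\Big)^{-1}.
\]
The inequality between the outer terms of (\ref{eq:main}) below is Theorem~2.3 of \cite{OSB}.

\begin{theorem}[Stability of SDR Solution]\label{thm:main}
If the noiseless formation is parallel rigid, then every solution $T^*$ of $(\ref{eq:sdr})$ satisfies
\begin{equation}\label{eq:main}
\delta(T^*,T_0)\ \leq\ \epsilon\sqrt{\frac{2\Lambda}{\lambda}}\left(1+\sqrt{\frac{\kappa\Lambda}{m}}\right)
\ \leq\ \epsilon\left[\alpha_1+\left(\alpha_1^2+2\alpha_2\right)^{1/2}\right],
\end{equation}
where $\alpha_1=\sqrt2\,m/\lambda$ and $\alpha_2=\big(\kappa\sqrt d\,\|L_G\|_F/m+1\big)\Lambda/\lambda$.
\end{theorem}

\begin{proof}
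Let $\tau=\tr(T^*)$. Adding the $m$ edge constraints and using (\ref{eq:sum}) gives $\tau\geq m/\Lambda$. Write $S=T^*/\tau=XX^T$, so that $\|S\|_F\leq\tr(S)=\|X\|_F^2=1$. Since $\tr(X^THX)=0$, every column of $X$ is centered. Expanding the square, and then summing (\ref{eq:gap}) over these columns, we get
\begin{equation}\label{eq:curv}
\delta(T^*,T_0)^2\ \leq\ \|S-T_0\|_F^2\ \leq\ 2-2(\bt^0)^TS\,\bt^0\ \leq\ \frac{2}{\lambda}\,\|R^0X\|_F^2 .
\end{equation}

Next we bound the noise. The symmetric matrix $Q_{ij}-Q^0_{ij}$ has trace zero and rank at most two, so its squared operator norm is half its squared Frobenius norm. With $c=\gamma_{ij}^T\gamma^0_{ij}$, this equals $1-c^2\leq2-2c\leq\epsilon^2$. By (\ref{eq:sum}),
\begin{equation}\label{eq:noise}
\|R-R^0\|_2\leq\epsilon\sqrt\Lambda .
\end{equation}
The matrix $\kappa T_0$ is feasible, so optimality of $T^*$ gives $\tau\|RX\|_F^2\leq\kappa\|R\bt^0\|_2^2$. Since $R\bt^0=(R-R^0)\bt^0$, the triangle inequality yields
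\begin{equation}\label{eq:triangle}
\|R^0X\|_F\ \leq\ \|(R-R^0)X\|_F+\|RX\|_F\ \leq\ \|R-R^0\|_2\left(1+\sqrt{\kappa/\tau}\right).
\end{equation}
Together with $\tau\geq m/\Lambda$, the estimates (\ref{eq:curv})--(\ref{eq:triangle}) prove the first inequality in (\ref{eq:main}).

It remains to compare the constants. Put $a=\sqrt{2\Lambda/\lambda}$ and $r=\sqrt{\kappa\Lambda/m}$. As the $Q^0_{ij}$ are projections, (\ref{eq:sum}) gives $\lambda\leq\Lambda\leq\tr(L_G)=2m$, and hence $\alpha_1=am/\sqrt{\lambda\Lambda}\geq a/2$. Also $\sqrt d\geq\frac54$ and $\|L_G\|_F\geq\Lambda$, so $2\alpha_2\geq a^2(\frac54r^2+1)$. Therefore
\[
\alpha_1^2+2\alpha_2\ \geq\ \tfrac54a^2(r^2+1)\ =\ a^2\left[(r+\tfrac12)^2+(\tfrac r2-1)^2\right],
\]
and $\alpha_1+(\alpha_1^2+2\alpha_2)^{1/2}\geq\frac a2+a(r+\frac12)=a(1+r)$.
\end{proof}

The same estimates control the locations obtained by rounding.

\begin{corollary}[Location Stability]\label{cor:round}
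In the setting of Theorem~$\ref{thm:main}$, any unit leading eigenvector $\hat{\bt}$ of $T^*$ satisfies
\[
\min_{b\in\R}\|b\,\hat{\bt}-\bt^0\|_2\ \leq\ \epsilon\sqrt{\frac{2\Lambda}{\lambda}}\left(1+\sqrt{\frac{\kappa\Lambda}{m}}\right).
\]
\end{corollary}

\begin{proof}
The eigenvalues of $S=T^*/\tr(T^*)$ are nonnegative and sum to one. The largest is thus at most $1$ and the others are at most $\frac12$, i.e.\ $2S\preceq I_{dn}+\hat{\bt}\hat{\bt}^T$. It follows that
\[
\min_{b\in\R}\|b\,\hat{\bt}-\bt^0\|_2^2\ =\ 1-(\hat{\bt}^T\bt^0)^2\ \leq\ 2-2(\bt^0)^TS\,\bt^0 .
\]
The right side is the third term of (\ref{eq:curv}), so (\ref{eq:noise}), (\ref{eq:triangle}) and $\tau\geq m/\Lambda$ give the claim.
\end{proof}

\begin{remark}
For $\epsilon=0$ the theorem says that every solution is a positive multiple of $T_0$, which is the exact recovery result \cite[Proposition~2.2]{OSB}. The proof does not require the locations to be generic or $\epsilon$ to be small.
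\end{remark}

\begin{remark}
The quantity $\tr(L^0S)$ controls the \emph{square} of the error, whereas $L-L^0$ is of order $\epsilon$. A direct comparison of the two Laplacians therefore gives only an error of order $\sqrt\epsilon$. The two noise estimates and the quadratic inequality in \cite{OSB} serve to restore the linear rate. In (\ref{eq:triangle}), the residual and the noise both appear to the first power, so the rate is linear from the start.
\end{remark}

\begin{remark}
The proof in \cite[Appendix~B]{OSB} bounds $\|L-L^0\|_F$ by $\sum_{(i,j)\in E_t}\|Q_{ij}-Q^0_{ij}\|_F$. As written, this step needs a factor $2$: a single perturbed edge changes four blocks of $L$, and the first quantity is then twice the second. Theorem~\ref{thm:main} does not use this step, and shows that the constants stated in \cite{OSB} are nevertheless valid.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}
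We derived the stability of the SDR, and of its rounded solution, from a triangle inequality for the rigidity matrix. The noise model enters only through (\ref{eq:noise}), so the first bound in (\ref{eq:main}) and Corollary~\ref{cor:round} hold for arbitrary measured lines with $\|R-R^0\|_2$ in place of $\epsilon\sqrt\Lambda$. Estimating this norm under random noise with outliers is a natural next step. The argument gives no information on when $T^*$ has rank exactly one, as was observed at low noise in the experiments of \cite{OSB}.

\end{document}
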